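\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rv}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ns}[1]{\lVert #1\rVert_{\star}}
\newcommand{\ninf}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\ntwo}[1]{\lVert #1\rVert_{2}}

\begin{document}
\title{A convexity proof of the envelope theorem for minimum bitrate LQG control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cuvelier, Tanaka, and Heath on quantized linear-quadratic-Gaussian (LQG) control. The theorem concerns a fully observed $m$-dimensional plant whose Kalman innovations pass through a dithered uniform quantizer. When the output alphabet is enumerated in order of increasing infinity norm, the limiting output distribution has an exponential envelope if $m\le 2$ and a power-law envelope otherwise. The original proof takes stability and a series representation of the filter error from earlier work, and then estimates the series with subgaussian inequalities. We examine a single timestep instead. In a suitable norm, the next error is at most a convex combination of the present error and a noise term, so a bound on a square-exponential moment propagates by induction. This estimate uses no independence assumption. We also prove the stability of the filter and the existence of the limit, so that no lemma is imported.
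\end{abstract}

\section{Introduction}
In this note, we revisit the tail behavior of the symbols sent over the feedback link of a quantized LQG controller. These symbols take countably many values, and their distribution has no known closed form. An adaptive lossless code is therefore a natural choice. Standard guarantees for such codes require the source distribution to lie below a summable function, called an \emph{envelope}. Cuvelier, Tanaka, and Heath proved that their quantizer has this property \cite[Theorem 3.1]{online}. Our purpose is to prove their theorem more simply.

\subsection{Literature Review}
Variable-length feedback schemes for LQG control at nearly minimum bitrate appear in \cite{silva,tanaka,kostina,invariant}. The one studied here is from \cite{invariant}, where ergodic theory is used to show that the quantizer output has a limiting distribution. Codes for IID sources with power-law and exponential envelopes were developed in \cite{bgg,bontemps}.

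The closest work is \cite{online}, which contains the only earlier proof of the theorem that we know. It takes two facts from \cite{invariant}: the filter is stable, and its error is distributed as a sum of independent terms. It splits this sum into a Gaussian part and a bounded part, controls both using Gelfand's formula, and shows that each is subgaussian. The parts are then recombined, and a maximal inequality is applied at a radius found by inverting the enumeration.

Our tools are classical. That the Kalman covariance yields a Lyapunov function is textbook material \cite{anderson}. Light tails of contractive random recursions are studied in \cite{goldie,bardet}, and through transportation inequalities in \cite[Proposition 2.10]{dgw}. Exponential moments of discretized diffusions are bounded by combining a one-step contraction with Jensen's inequality in \cite{honore,altschuler}. Our induction is of the same kind. It applies convexity to each sample path, as in the usual proof of the triangle inequality for Orlicz norms, and so needs neither a Markov property nor a moment generating function calculation.

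\subsection{Our contributions}
We prove the full statement of \cite[Theorem 3.1]{online} from the triangle inequality, convexity, and Markov's inequality. The matrix identity that defines the quantizer supplies the contraction directly. The tail estimate thus dispenses with the series representation, Gelfand's formula, the subgaussian lemmas, and the maximal inequality. The distribution of the dither matters only for the existence of the limit, which we verify in the Appendix.

The contribution is the proof: a uniform tail bound of the same order as ours is already implicit in \cite{online}. Section~\ref{sec:scope} adds that the exponential conclusion fails for $m>2$ whenever the measurement matrix is nonzero.

\subsection{Notation}
Boldface marks random quantities, and $[x]_i$ is a coordinate of the vector $x$. The symbol $\ntwo{\cdot}$ stands for the Euclidean norm or the induced matrix norm, and $\ninf{\cdot}$ for the largest absolute coordinate. Symmetric matrices are compared by $\prec$ and $\preceq$ in the semidefinite order. We write $\rho_{\max}$ for the spectral radius, $H$ for entropy in bits, and $\mathbb{N}_+=\{1,2,\dots\}$.

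\section{System model and problem formulation}\label{sec:sys}
The plant has state $\rv{x}_t\in\mathbb{R}^m$ and evolves as
\begin{equation*}
\rv{x}_{t+1}=A\rv{x}_t+B\rv{u}_t+\rv{w}_t,\qquad t\ge0,
\end{equation*}
with $\rv{x}_0\sim\mathcal{N}(0,X_0)$, $X_0\succeq0$, and $\rv{w}_t\sim\mathcal{N}(0,W)$, $W\succ0$. The encoder and decoder share dither vectors $\rv{\delta}_t$, uniform on $[-\frac12,\frac12]^m$. The variables $\rv{x}_0,\rv{w}_0,\rv{\delta}_0,\rv{w}_1,\rv{\delta}_1,\dots$ are mutually independent.

The design starts from a matrix $P$ satisfying
\begin{equation}\label{eq:P}
0\prec P\preceq P_+,\qquad P_+=APA^\tp+W.
\end{equation}
In \cite{online}, $P$ minimizes a log-determinant program. Every feasible point with finite objective satisfies \eqref{eq:P}, and we need nothing else about it. Let $V=I/12$ be the covariance of the dither. The measurement matrix $C\in\mathbb{R}^{m\times m}$ and the Kalman gain $J$ are specified by
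\begin{align}
C^\tp V^{-1}C&=P^{-1}-P_+^{-1},\label{eq:C}\\
J&=P_+C^\tp(CP_+C^\tp+V)^{-1}.\label{eq:J}
\end{align}
This is the gain of \cite[Section III]{invariant}. The formula printed in \cite{online} has $I$ in place of $V$; Section~\ref{sec:scope} addresses the discrepancy.

Both ends of the link hold a prediction $\overline{\rv{x}}_{t|t-1}$, starting from $\overline{\rv{x}}_{0|-1}=0$. Its error is $\rv{e}_t=\rv{x}_t-\overline{\rv{x}}_{t|t-1}$. Let $Q:\mathbb{R}^m\to\mathbb{Z}^m$ round each coordinate to the nearest integer, with ties rounded up. The encoder losslessly transmits
\begin{equation*}
\rv{q}_t=Q(C\rv{e}_t+\rv{\delta}_t),
\end{equation*}
and both ends compute
\begin{align*}
\overline{\rv{x}}_{t|t}&=\overline{\rv{x}}_{t|t-1}+J(\rv{q}_t-\rv{\delta}_t),\\
\overline{\rv{x}}_{t+1|t}&=A\overline{\rv{x}}_{t|t}+B\rv{u}_t,
\end{align*}
where $\rv{u}_t=K\overline{\rv{x}}_{t|t}$ for the LQG control gain $K$. Put $L=AJ$ and $R=A-LC$, and let $\rv{v}_t=\rv{q}_t-C\rv{e}_t-\rv{\delta}_t$ be the rounding error. Subtracting the prediction from the state cancels the control and leaves
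\begin{equation}\label{eq:rec}
\rv{e}_{t+1}=R\rv{e}_t+\rv{w}_t-L\rv{v}_t,\qquad \ninf{\rv{v}_t}\le\tfrac12.
\end{equation}

\begin{proposition}\label{prop:contract}
There are a norm $\ns{\cdot}$ on $\mathbb{R}^m$ and a number $\rho\in[0,1)$ such that $\ns{Rx}\le\rho\ns{x}$ for all $x$.
\end{proposition}
\begin{proof}
Multiplying \eqref{eq:C} on the right by $P_+C^\tp$ gives
\begin{equation*}
P^{-1}P_+C^\tp=C^\tp V^{-1}(CP_+C^\tp+V),
\end{equation*}
that is, $J=PC^\tp V^{-1}$. By \eqref{eq:C} again, $R=A(I-JC)=APP_+^{-1}$. Since $P_+^{-1}\preceq P^{-1}$ and $W\succ0$,
\begin{equation*}
RP_+R^\tp=APP_+^{-1}PA^\tp\preceq APA^\tp\prec P_+.
\end{equation*}
Hence $\rho=\ntwo{P_+^{-1/2}RP_+^{1/2}}$ is less than $1$, and we may take $\ns{x}=\ntwo{P_+^{-1/2}x}$.
\end{proof}

The next proposition defines the limiting output $\rv{q}$. Weak limits are unique, so this is also the variable $\rv{q}$ of \cite[Proposition 2.1]{online}. A direct proof is in the Appendix.

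\begin{proposition}\label{prop:limit}
The errors $\rv{e}_t$ converge in distribution to a random vector $\rv{e}$. Let $\rv{q}=Q(C\rv{e}+\rv{\delta})$, where $\rv{\delta}$ is uniform on $[-\frac12,\frac12]^m$ and independent of $\rv{e}$. Then $\P[\rv{q}_t=a]\to\P[\rv{q}=a]$ for every $a\in\mathbb{Z}^m$.
\end{proposition}

\section{Envelopes for the quantizer outputs}\label{sec:main}
We use the two classes of \cite{bgg,bontemps}, with the parameter conventions of \cite{online}. A random variable $\rv{z}\in\mathbb{N}_+$ lies in an \emph{exponential envelope class} if, for some $\alpha>0$ and $\beta>\exp(2\alpha)$,
\begin{equation*}
\P[\rv{z}=z]\le\beta\exp(-\alpha z)\quad\text{for all }z\in\mathbb{N}_+.
\end{equation*}
It lies in a \emph{power-law envelope class} with exponent $p>1$ if, for some $\beta>2^p/\sum_{i\ge1}i^{-p}$,
\begin{equation*}
\P[\rv{z}=z]\le\beta z^{-p}\quad\text{for all }z\in\mathbb{N}_+.
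\end{equation*}
The lower bounds on $\beta$ can always be met by enlarging it.

\begin{theorem}\label{thm:main}
Consider the system of Section~\ref{sec:sys}. Let $g:\mathbb{Z}^m\to\mathbb{N}_+$ be a bijection with $g(a)>g(b)$ whenever $\ninf{a}>\ninf{b}$. There are $\alpha,\beta>0$ such that, for all $t\ge0$ and $z\in\mathbb{N}_+$,
\begin{equation}\label{eq:tail}
\P[g(\rv{q}_t)\ge z]\le\beta\exp(-\alpha z^{2/m}),
\end{equation}
and the same bound holds for $g(\rv{q})$. In particular, $g(\rv{q})$ lies in an exponential envelope class if $m\le2$. For every $m$ and every $p>1$, it lies in a power-law envelope class with exponent $p$.
\end{theorem}

\begin{proof}
Rescale the norm of Proposition~\ref{prop:contract} so that $2\ninf{Cx}\le\ns{x}$ for all $x$, and put $\rv{s}_t=\ns{\rv{e}_t}+3$. The $g(a)$ lattice points with labels $1,\dots,g(a)$ all lie in the cube $\{b:\ninf{b}\le\ninf{a}\}$, so $g(a)\le(2\ninf{a}+1)^m$. Since $\ninf{\rv{q}_t-C\rv{e}_t}\le1$, it follows that
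\begin{equation}\label{eq:count}
g(\rv{q}_t)^{1/m}\le\rv{s}_t.
\end{equation}

Let $d$ be the maximum of $\ns{Lv}$ over $\ninf{v}\le\frac12$. The triangle inequality in \eqref{eq:rec} gives
\begin{equation*}
\rv{s}_{t+1}\le\rho\,\rv{s}_t+(1-\rho)\rv{\xi}_t,\qquad
\rv{\xi}_t=3+\frac{\ns{\rv{w}_t}+d}{1-\rho}.
\end{equation*}
For $\alpha>0$, the function $\phi(s)=\exp(\alpha s^2)$ is increasing and convex on $[0,\infty)$. Therefore
\begin{equation}\label{eq:convex}
\E[\phi(\rv{s}_{t+1})]\le\rho\,\E[\phi(\rv{s}_t)]+(1-\rho)\,\E[\phi(\rv{\xi}_t)].
\end{equation}
Both $\rv{s}_0$ and $\rv{\xi}_0$ grow at most linearly in a Gaussian vector, so we can fix $\alpha>0$ small enough that
\begin{equation*}
\beta=\max\{\E[\phi(\rv{s}_0)],\,\E[\phi(\rv{\xi}_0)]\}<\infty.
\end{equation*}
The $\rv{\xi}_t$ are identically distributed, so \eqref{eq:convex} and induction give $\E[\phi(\rv{s}_t)]\le\beta$ for all $t$. By \eqref{eq:count} and Markov's inequality, $\P[g(\rv{q}_t)\ge z]\le\beta/\phi(z^{1/m})$, which is \eqref{eq:tail}.

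Only finitely many labels are smaller than $z$, so Proposition~\ref{prop:limit} carries \eqref{eq:tail} over to $g(\rv{q})$. Finally, $z^{2/m}\ge z$ when $m\le2$, and $z^p\exp(-\alpha z^{2/m})$ is bounded on $\mathbb{N}_+$ for all $m$ and $p$.
\end{proof}

The convergence $H(\rv{q}_t)\to H(\rv{q})$ noted in \cite{online} follows at once. Indeed, $-x\log_2x\le2\sqrt{x}$ on $[0,1]$, and the square root of the right side of \eqref{eq:tail} is summable in $z$. Dominated convergence therefore applies to the entropy series.

\section{Scope of the result}\label{sec:scope}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\emph{Other gains.} If $V$ is replaced by $I$ in \eqref{eq:J} while \eqref{eq:C} is kept, the filter can be unstable. For example, $m=1$, $A=2$, and $P=W=1$ then give $R=3/2$. As \cite[Proposition 2.1]{online} asserts $\rho_{\max}(R)<1$, we read its gain formula as a misprint. The theorem does not depend on this reading, since it holds for \emph{any} gain with $\rho_{\max}(R)<1$. To see this, choose $\rho\in(\rho_{\max}(R),1)$. The norm $\ns{x}=\sum_{i\ge0}\rho^{-i}\ntwo{R^ix}$ satisfies Proposition~\ref{prop:contract}, and the remaining proofs are unchanged.

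\emph{Other noise and dither.} The proof of \eqref{eq:tail} for finite $t$ never uses independence. It applies to any dither with $\ninf{\rv{\delta}_t}\le\frac12$, including a pseudorandom or zero sequence. The Gaussian assumption may be replaced by finiteness of $\E[\exp(\epsilon\ntwo{\rv{x}_0}^2)]$ and $\sup_t\E[\exp(\epsilon\ntwo{\rv{w}_t}^2)]$ for some $\epsilon>0$. One then uses $\sup_t\E[\phi(\rv{\xi}_t)]$ in the definition of $\beta$. We do not claim that a limiting distribution exists in this generality.

\emph{The dimension threshold.} For the system of Section~\ref{sec:sys}, the restriction $m\le2$ is necessary except in a trivial case.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, suppose that $m>2$ and $C\ne0$. Then $g(\rv{q})$ lies in no exponential envelope class.
\end{proposition}
\begin{proof}
Let $c^\tp$ be a nonzero row of $C$, and let $r\in\mathbb{N}_+$. By \eqref{eq:rec}, $c^\tp\rv{e}_{t+1}$ is the sum of the symmetric variable $c^\tp\rv{w}_t$ and an independent term. Conditioning on that term gives
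\begin{equation*}
\P[|c^\tp\rv{e}_{t+1}|\ge r+2]\ge\P[c^\tp\rv{w}_0\ge r+2].
\end{equation*}
On the event on the left, $\ninf{\rv{q}_{t+1}}>r$, and hence $g(\rv{q}_{t+1})>(2r+1)^m$. Letting $t\to\infty$ and using $c^\tp Wc>0$, we obtain
\begin{equation*}
\P[g(\rv{q})>(2r+1)^m]\ge\P[c^\tp\rv{w}_0\ge r+2]\ge\exp(-\kappa r^2)
\end{equation*}
for some $\kappa$ independent of $r$. An exponential envelope would make the left side $O(\exp(-\alpha r^m))$, which is impossible for $m>2$.
\end{proof}

\section{Conclusions}
The envelope theorem of \cite{online} rests on two facts. The label of a lattice point is at most the size of the centered cube that reaches it, and a contraction with bounded rounding error keeps the square-exponential moment inherited from the noise. These facts concern the marginal distributions only. We have not addressed \cite[Conjecture 3.2]{online} on the bitrate of adaptive codes, which also involves the dependence between successive symbols.

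\appendices
\section{Existence of the limiting distribution}
We prove Proposition~\ref{prop:limit} using two standard devices: the uniformity of dithered rounding errors \cite{schuchman}, and time reversal of an IID recursion \cite{vervaat}.

Condition on $\rv{x}_0$ and on all noise and dither before time $t$. This fixes $\rv{e}_t$, so $C\rv{e}_t+\rv{\delta}_t$ is uniform modulo $\mathbb{Z}^m$. Thus $\rv{v}_t$ is conditionally uniform on $[-\frac12,\frac12]^m$ and independent of $\rv{w}_t$, whatever the past. The vectors $\rv{n}_t=\rv{w}_t-L\rv{v}_t$ are therefore IID and independent of $\rv{x}_0$. Iterating \eqref{eq:rec} and reversing the order of $\rv{n}_0,\dots,\rv{n}_{t-1}$ shows that $\rv{e}_t$ has the distribution of
\begin{equation*}
R^t\rv{x}_0+\sum_{i=0}^{t-1}R^i\rv{n}_i.
\end{equation*}
By Proposition~\ref{prop:contract}, $R^t\to0$ and $\sum_i\E[\ns{R^i\rv{n}_i}]<\infty$. The displayed vector thus converges almost surely, and we call its limit $\rv{e}$.

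For $a\in\mathbb{Z}^m$ and $y\in\mathbb{R}^m$, let
\begin{equation*}
h_a(y)=\P[Q(y+\rv{\delta})=a]=\prod_i\max\{0,\,1-|[y-a]_i|\}.
\end{equation*}
This function is bounded and continuous, so
\begin{equation*}
\P[\rv{q}_t=a]=\E[h_a(C\rv{e}_t)]\to\E[h_a(C\rv{e})]=\P[\rv{q}=a],
\end{equation*}
as required. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{online}
T.~C. Cuvelier, T.~Tanaka, and R.~W. Heath, Jr., ``Online variable-length source coding for minimum bitrate LQG control,'' arXiv:2304.00593, 2023.

\bibitem{silva}
E.~I. Silva, M.~S. Derpich, and J.~{\O}stergaard, ``A framework for control system design subject to average data-rate constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~8, pp.~1886--1899, 2011.

\bibitem{tanaka}
T.~Tanaka, K.~H. Johansson, T.~Oechtering, H.~Sandberg, and M.~Skoglund, ``Rate of prefix-free codes in LQG control systems,'' arXiv:1604.01227, 2016.

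\bibitem{kostina}
V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' arXiv:1612.02126, 2016.

\bibitem{invariant}
T.~C. Cuvelier, T.~Tanaka, and R.~W. Heath, Jr., ``Time-invariant prefix coding for LQG control,'' arXiv:2204.00588, 2022.

\bibitem{bgg}
S.~Boucheron, A.~Garivier, and E.~Gassiat, ``Coding on countably infinite alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009, arXiv:0801.2456.

\bibitem{bontemps}
D.~Bontemps, ``Universal coding on infinite alphabets: Exponentially decreasing envelopes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011, arXiv:0806.0562.

\bibitem{anderson}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.

\bibitem{goldie}
C.~M. Goldie and R.~Gr\"ubel, ``Perpetuities with thin tails,'' \emph{Adv. Appl. Probab.}, vol.~28, no.~2, pp.~463--480, 1996.

\bibitem{bardet}
J.-B. Bardet, H.~Gu\'erin, and F.~Malrieu, ``On the Laplace transform of perpetuities with thin tails,'' arXiv:0912.3232, 2009.

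\bibitem{dgw}
H.~Djellout, A.~Guillin, and L.~Wu, ``Transportation cost-information inequalities and applications to random dynamical systems and diffusions,'' \emph{Ann. Probab.}, vol.~32, no.~3B, pp.~2702--2732, 2004.

\bibitem{honore}
I.~Honor\'e, S.~Menozzi, and G.~Pag\`es, ``Non-asymptotic Gaussian estimates for the recursive approximation of the invariant measure of a diffusion,'' arXiv:1605.08525, 2016.

\bibitem{altschuler}
J.~M. Altschuler and K.~Talwar, ``Concentration of the Langevin algorithm's stationary distribution,'' arXiv:2212.12629, 2022.

\bibitem{schuchman}
L.~Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Trans. Commun. Technol.}, vol.~12, no.~4, pp.~162--165, 1964.

\bibitem{vervaat}
W.~Vervaat, ``On a stochastic difference equation and a representation of non-negative infinitely divisible random variables,'' \emph{Adv. Appl. Probab.}, vol.~11, no.~4, pp.~750--783, 1979.

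\end{thebibliography}

\end{document}
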